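\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{A Simple Proof of the Consistency of Roughness Signature Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The roughness signature function of \citet{Christensen2024} compares realized power variations at two frequencies. Its limit, as a function of the power, separates rough continuous processes, pure-jump processes and their sums. We give a self-contained proof of this consistency theorem that imports no limit theorem for power variation. One second-moment estimate covers the continuous model and the low powers of the pure-jump model, at both frequencies. One elementary inequality covers the high powers and the combined model. Uniformity in the power follows from convexity. For a rough process with jumps, the proof allows an arbitrary L\'evy density and gives uniform convergence across the kink of the limit.
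\end{abstract}

\bigskip
\noindent{\bf Keywords}: Roughness signature function, Power variation, Brownian semi-stationary process, L\'evy process, Blumenthal--Getoor index.

\newpage

\section{Introduction}\label{sec:introduction}

In this paper, we give a simple proof of Theorem 3.1 of \citet{Christensen2024}, which identifies the limit of the roughness signature function. This statistic is built from the ratio of the $p$'th power variations of a process at two sampling frequencies. For a Brownian semi-stationary ($\mathcal{BSS}$) process with Hurst exponent $H$, the limit is the constant $H$. For a locally stable pure-jump process of index $\beta$, it is $\min(1/\beta,1/p)$. For a rough process with jumps, it is $\min(H,1/p)$. A plot against $p$ can therefore indicate whether a series, such as a measure of volatility, is rough, has jumps, or both.

The original proof follows a scheme of \citet{Woerner2011} and rests on three limit theorems. The first is the law of large numbers for $\mathcal{BSS}$ processes of \citet{BCP2011} and \citet{Corcuera2013}, which is obtained from correlation bounds for a Gaussian array and a blocking argument for the volatility. The second is the law of large numbers for locally stable processes \citep{TT2010,TT2011}. The third is the convergence of high power variations to the sum of the powers of the jumps, which goes back to \citet{Lepingle1976}; see also \citet{Jacod2008}. A subsampling lemma then carries these limits to the second frequency, and a tightness argument is used for uniformity in $p$.

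We replace these steps by two observations. First, suppose that each normalized increment is close to the recent volatility times a variable independent of the slightly earlier past. A second-moment computation then gives the law of large numbers. It makes no difference whether that variable is Gaussian or stable, or whether the increments overlap. Since power variations are convex in $p$, uniformity comes with it. Second, sums of $p$'th powers are asymptotically additive over two sequences that are not large in the same places. For neighbouring increments of a jump process, this shows that the ratio of high power variations tends to $2$, and we never need the limit of either one. For the increments of the two components of the combined model, it shows that the ratio is a weighted average of the two individual ratios. This settles the combined model at all powers, including the kink.

The tools have precedents in several earlier papers. Centring at conditional expectations is the standard route to laws of large numbers for semimartingales \citep[Section 3.4]{JP2012}. Its use with a lag, for Gaussian-driven moving averages, is an idea we take from \citet{Chong2020}. That is the closest earlier work in method, and it also notes that concentration of the kernel at the origin is what drives the law of large numbers. Our additivity inequality is a variant of the one behind the lemma of \citet{BL1983}. Our one tail estimate for jumps is the truncation bound of \citet{Pruitt1981}, written for stochastic integrals. Obtaining uniformity from convexity is a device of \citet{AG1982}. Two-frequency ratios at high powers were used to test for jumps by \citet{AJ2009}. The contribution here is to arrange these ideas into a short and complete proof for all three models.

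Section \ref{sec:activity} presents the models and the assumptions. Section \ref{sec:RSF} defines the statistic, states the theorem and compares it with the original formulation. Section \ref{sec:conclusion} sums up, and Appendix \ref{appendix:proofs} gives the proofs.

\section{The Index of Activity}\label{sec:activity}

\subsection{Setup}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\in\R},\PP)$ satisfying the usual conditions. The observed process $\X$ is one of the following three.

The continuous model:
\begin{equation}\label{eq:X}
X_t=\int_{-\infty}^t g(t-s)\sigma_{1s}\,dW_s.
\end{equation}

The pure-jump model:
\begin{equation}\label{eq:Y}
Y_t=\int_0^t b_{2s}\,ds+\int_0^t\!\int_\R\sigma_{2s-}\kappa(x)\,\tilde\mu(ds,dx)+\int_0^t\!\int_\R\sigma_{2s-}(x-\kappa(x))\,\mu(ds,dx).
\end{equation}

The continuous plus jumps model:
\begin{equation}
Z_t=X_t+Y_t.
\end{equation}

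Relative to the filtration, $W$ is a two-sided Brownian motion and $\mu$ is a jump measure with compensator $\nu(x)\,dx\,ds$, where $\int(1\wedge x^2)\nu(x)\,dx<\infty$. Thus $\mu$ is a Poisson random measure, and $\tilde\mu$ denotes its compensated version. The truncation function $\kappa$ is bounded, continuous and equal to $x$ near zero. The volatilities $\sigma_1,\sigma_2$ are adapted and c\`adl\`ag, and they may depend on $W$ and $\mu$. The drift $b_2$ is progressively measurable and locally integrable. The kernel $g$ is square integrable and vanishes on $(-\infty,0]$. As in \citet[eq.\ (2.2)]{Corcuera2013}, the definition of a $\mathcal{BSS}$ process includes the existence of the integral \eqref{eq:X}, that is,
\begin{equation}\label{eq:exists}
\int_{-\infty}^t g(t-s)^2\sigma_{1s}^2\,ds<\infty\quad\text{a.s., for each }t\in\R.
\end{equation}

Fix $T>0$. Each component of a model must be present on the observed path. Accordingly, limits of ratios are asserted on the event $\{\int_0^T\sigma_{1s}^2\,ds>0\}$ for $X$, on the event that $Y$ jumps in $(0,T]$ for $Y$, and on the intersection for $Z$. The second convention is explicit in \citet{Christensen2024}. The first is implicit there, since Proposition A.1 of that paper requires a strictly positive limit.

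\subsection{Assumptions}

We keep the numbering of \citet{Christensen2024}. For the continuous component, we need only part of what is assumed there.

\begin{assumption}\label{a:kernel}
The kernel $g$ is continuously differentiable on $(0,\infty)$, and there is $a>0$ such that $|g'|$ is non-increasing on $(a,\infty)$.
\end{assumption}

\begin{assumption}\label{a:variogram}
For some $\alpha\in(-1/2,1/2)$ and a positive continuous function $L_R$, slowly varying at zero,
\[
R(h):=\int_0^\infty\big(g(x)-g(x-h)\big)^2dx=h^{2\alpha+1}L_R(h).
\]
\end{assumption}

Here $R$ is the variogram of \eqref{eq:X} with $\sigma_1\equiv1$. The original assumptions refer to $g^{(k)}$, where $k$ is the order of differencing, which is one in the present setting. They also prescribe the behaviour of $g$, $g'$ and $R''$ near zero, and impose an integrability condition on the past of $\sigma_1$. We do not use these further conditions.

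The assumptions on the jump component are needed for the pure-jump model.

\begin{assumption}\label{a:regularity}
The drift $b_2$ is c\`adl\`ag, and neither $\sigma_2$ nor its left limit ever vanishes.
\end{assumption}

\begin{assumption}\label{a:measure}
There are $A,B\ge0$ with $A+B>0$ and $0\le\beta'<\beta<2$ such that $\nu=\nu_1+\nu_2$, where
\[
\nu_1(x)=\frac{A\one_{\{x>0\}}+B\one_{\{x<0\}}}{|x|^{1+\beta}},\qquad \nu_2(x)=O(|x|^{-1-\beta'})\quad\text{as }x\to0.
\]
\end{assumption}

\begin{assumption}\label{a:drift}
If $\beta<1$, then $\int_0^t b_{2s}\,ds=\int_0^t\sigma_{2s}\,ds\int_\R\kappa(x)\nu(x)\,dx$ for all $t>0$. If $\beta=1$, then $\nu$ is even, $\kappa$ is odd and $b_2\equiv0$.
\end{assumption}

\subsection{The Index of Activity}

The process is observed at the times $i\Delta_n$, $0\le i\le N:=\lfloor T/\Delta_n\rfloor$, where $\Delta_n\to0$. Its power variations at lags $j=1,2$ are
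\[
V_j(\X,p)=\sum_{i=j}^N\big|\X_{i\Delta_n}-\X_{(i-j)\Delta_n}\big|^p,\qquad p>0.
\]
The index of activity is the infimum of the powers for which $V_1(\X,p)$ stays bounded in probability. Under the assumptions above it is $1/H$ for $X$ and $\beta$ for $Y$, where
\begin{equation}\label{eq:indices}
H=\alpha+\tfrac12,\qquad \beta=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(x)\,dx<\infty\Big\}\in[0,2].
\end{equation}
This $\beta$ is the Blumenthal--Getoor index. It agrees with the constant of Assumption \ref{a:measure}, and we define it by \eqref{eq:indices} when that assumption is not in force.

\section{Roughness Signature Function}\label{sec:RSF}

\subsection{Definition}

The roughness signature function is
\begin{equation}\label{eq:def}
\hat H(\X,p,\Delta_n)_T=\frac1p\log_2 Q(\X,p),\qquad\text{where}\quad Q(\X,p)=\frac{V_2(\X,p)}{V_1(\X,p)}.
\end{equation}
It may be given any value if one of the sums vanishes. The increments in $V_2$ overlap, so the two sums have almost the same number of terms. If increments over a time $h$ are all of order $h^\theta$, we expect $Q\approx2^{p\theta}$. If isolated jumps dominate, each is counted once in $V_1$ and twice in $V_2$, and we expect $Q\approx2$.

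\subsection{Asymptotic Results}

\begin{theorem}\label{thm:main}
Let $H$ and $\beta$ be given by \eqref{eq:indices}, and let $\Delta_n\to0$.
\begin{enumerate}
\item Under Assumptions \ref{a:kernel} and \ref{a:variogram},
\[
\hat H(X,p,\Delta_n)_T\pto H,
\]
locally uniformly in $p\in(0,\infty)$.
\item Under Assumptions \ref{a:regularity}--\ref{a:drift},
\[
\hat H(Y,p,\Delta_n)_T\pto\min(1/\beta,1/p),
\]
locally uniformly in $p\in(0,\beta)\cup(\beta,\infty)$.
\item Under Assumptions \ref{a:kernel} and \ref{a:variogram}, if $H<1/2$, or more generally if $\beta H<1$,
\[
\hat H(Z,p,\Delta_n)_T\pto\min(H,1/p),
\]
locally uniformly in $p\in(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorem 3.1 of \citet{Christensen2024}, with three differences in the statement.

First, the original prints $H=(\alpha+1/2)^{-1}$. This is a misprint, as its proof uses $H=\alpha+1/2$.

Second, the original part 3 claims uniformity on $(0,2)\cup(2,\infty)$, while its proof treats compact sets on either side of $1/H$. Uniformity on $(0,\infty)$ contains both versions.

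Third, the original part 3 is printed without a restriction on $H$, but its proof (Lemma A.2 there) takes $H<1/2$ and also uses Assumptions \ref{a:regularity}--\ref{a:drift}. Our hypotheses are weaker than these, and some restriction is necessary. Indeed, Proposition \ref{prop:smooth} shows that under Assumptions \ref{a:kernel}--\ref{a:drift} the printed limit is false when $\beta H>1$. It also shows that the printed limit holds when $\beta H=1$, locally uniformly on each side of $1/H$.
\end{remark}

The three parts of the theorem follow from \eqref{eq:def} and Corollaries \ref{cor:X}, \ref{cor:Y} and \ref{cor:Z} in the appendix.

\section{Conclusion}\label{sec:conclusion}

We have derived the consistency of the roughness signature function from one averaging argument and one additivity inequality. The models enter through a bound on the quadratic variation of a Brownian integral, a tail bound for a L\'evy integral, and the limit law of a single increment. No condition on the derivatives of the variogram is needed. When a rough component is present, the jumps need not be locally stable, so the result also covers finite-activity jumps and a drift. The argument gives no rate of convergence, which would require further regularity of the volatility.

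\appendix
\section{Proof of asymptotic results}\label{appendix:proofs}

Write $\Delta=\Delta_n$ and $h=j\Delta$, where $j\in\{1,2\}$. For random functions of $p$, convergence \emph{on} an open set $I\subset(0,\infty)$ means uniform convergence on each compact subset of $I$, in probability. We write $A_n\sim B_n$ on $I$ if $A_n/B_n\to1$ on $I$. The constant $C$ may change from line to line.

Besides basic properties of stochastic integrals, L\'evy processes and slowly varying functions, we use two textbook facts.

\emph{Convexity.} If finite convex functions on an open interval converge to finite limits on a dense set, they converge locally uniformly \citep[Theorem 10.8]{Rockafellar1970}. Hence random convex functions that converge in probability at each point, to a finite convex function, converge on the interval. To see this, pass to subsequences that converge almost surely at all rational points.

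\emph{The Burkholder--Davis--Gundy inequality.} For $M=\int\phi_s\,dW_s$, put $\langle M\rangle=\int\phi_s^2\,ds$. Stopping when the quadratic variation exceeds $m$ gives
\begin{equation}\label{eq:BDG}
\E\big[|M|^q\one_{\{\langle M\rangle\le m\}}\big]\le C_q\,m^{q/2},\qquad q,m>0.
\end{equation}
In particular, $\langle M_n\rangle\pto0$ implies $M_n\pto0$.

\medskip
We begin with the additivity of power sums.

\begin{lemma}\label{lem:add}
Let $(x_i)$ and $(y_i)$ be finite families of random variables, depending on $n$. Then
\[
\sum_i|x_i+y_i|^p\sim\sum_i|x_i|^p+\sum_i|y_i|^p\quad\text{on }I
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\sum_i|y_i|^p\big/\sum_i|x_i|^p\to0$ on $I$;
\item[(b)] $I=(r,\infty)$ with $r>0$, $\sum_i|y_i|^r=O_\PP(1)$, $\liminf_n\max_i|y_i|>0$ and $\max_i(|x_i|\wedge|y_i|)\pto0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\varepsilon>0$ and a compact set of positive powers, there is $C$ such that
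\[
\big||x+y|^p-|x|^p-|y|^p\big|\le\varepsilon\big(|x|^p+|y|^p\big)+C\big(|x|\wedge|y|\big)^p
\]
for all real $x,y$ and all $p$ in the set. Indeed, by symmetry and homogeneity we may take $x=1$ and $|y|\le1$. The left side is then uniformly continuous in $(y,p)$ and vanishes at $y=0$. So it is at most $\varepsilon$ for small $|y|$, and at most $C|y|^p$ for the remaining $y$.

It therefore suffices to show that $\sum_i(|x_i|\wedge|y_i|)^p$ is negligible relative to $\sum_i|x_i|^p+\sum_i|y_i|^p$. This is immediate in case (a). In case (b),
\[
\sum_i(|x_i|\wedge|y_i|)^p\le\max_i(|x_i|\wedge|y_i|)^{p-r}\sum_i|y_i|^r\to0\quad\text{on }I,
\]
while $\sum_i|y_i|^p\ge\max_i|y_i|^p$ stays away from zero, locally uniformly in $p$.
\end{proof}

The next result is the only law of large numbers that we need.

\begin{proposition}\label{prop:lln}
Let $\X$ be adapted, let $\sigma$ be adapted and c\`adl\`ag, and let $U$ be a random variable with $\E|U|^q<\infty$ for some $q>0$. Let $\tau$ be a positive function with $\tau(2s)/\tau(s)\to2^\theta$ as $s\downarrow0$. Suppose that for $j=1,2$ the normalized increments $\xi_i=(\X_{i\Delta}-\X_{i\Delta-h})/\tau(h)$, $j\le i\le N$, satisfy the following.
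\begin{enumerate}
\item[(M)] $\Delta\sum_i|\xi_i|^q=O_\PP(1)$.
\item[(L)] There are positive numbers $\delta=\delta_n\to0$ such that, for each $t\in(0,T)$, with $i=\lfloor t/\Delta\rfloor$ and $v=i\Delta$,
\[
\xi_i-\sigma_{v-\delta}\,\eta_n\pto0,
\]
where $\eta_n$ is independent of $\F_{v-\delta}$ and converges in law to $U$.
\end{enumerate}
Then, for $j=1,2$,
\begin{equation}\label{eq:lln}
\Delta\,\tau(h)^{-p}\,V_j(\X,p)\to\E|U|^p\int_0^T|\sigma_t|^p\,dt\quad\text{on }(0,q).
\end{equation}
Consequently, where this limit is positive, $Q(\X,p)\to2^{p\theta}$ on $(0,q)$.
\end{proposition}

\begin{proof}
Both sides of \eqref{eq:lln} are convex in $p$, so we may fix $p<q$. For $m>0$, put
\[
f(x)=|x|^p\wedge m,\qquad F(c)=\E f(cU),\qquad \bar f_i=\E[f(\xi_i)\mid\F_{i\Delta-\delta}].
\]
The difference $f(\xi_i)-\bar f_i$ is bounded by $m$, is $\F_{i\Delta}$-measurable, and has mean zero given $\F_{i\Delta-\delta}$. Two such differences are thus orthogonal when their indices are at least $\delta/\Delta$ apart, and
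\[
\E\Big(\Delta\sum_i\big(f(\xi_i)-\bar f_i\big)\Big)^2\le m^2T(2\delta+\Delta)\to0.
\]

Now take $t,i,v$ as in (L), and let $F_n(c)=\E f(c\eta_n)$. Since $f$ is bounded and uniformly continuous, $f(\xi_i)-f(\sigma_{v-\delta}\eta_n)\to0$ in $L^1$. Conditioning on $\F_{v-\delta}$ gives $\bar f_i-F_n(\sigma_{v-\delta})\to0$ in $L^1$. Moreover, $\sigma_{v-\delta}\to\sigma_{t-}$, and $F_n(c_n)\to F(c)$ whenever $c_n\to c$. Hence $\bar f_{\lfloor t/\Delta\rfloor}\to F(\sigma_{t-})$ in $L^1$ for each $t$. By bounded convergence,
\[
\Delta\sum_i\bar f_i=\int_h^T\bar f_{\lfloor t/\Delta\rfloor}\,dt+O(m\Delta)\to\int_0^TF(\sigma_t)\,dt\quad\text{in }L^1,
\]
and $\Delta\sum_if(\xi_i)$ has the same limit.

Finally, $0\le|x|^p-f(x)\le m^{1-q/p}|x|^q$. Letting $m\to\infty$, with (M) on the left and monotone convergence on the right, proves \eqref{eq:lln}. Dividing the case $j=2$ by the case $j=1$ gives the limit of $Q$.
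\end{proof}

We first apply the proposition to the continuous model.

\begin{corollary}\label{cor:X}
Under Assumptions \ref{a:kernel} and \ref{a:variogram}, \eqref{eq:lln} holds for $X$ on $(0,\infty)$, with $\tau=\sqrt R$, $\sigma=\sigma_1$ and $U$ standard normal. Hence $Q(X,p)\to2^{pH}$ on $(0,\infty)$.
\end{corollary}

\begin{proof}
Let $g_h(x)=g(x)-g(x-h)$. Then $\int g_h^2=\tau(h)^2$ and, with $v=i\Delta$,
\[
\xi_i=\frac1{\tau(h)}\int_{-\infty}^vg_h(v-s)\sigma_s\,dW_s.
\]
Assumption \ref{a:variogram} gives $\theta=H$ and, since $H<1$, $h=o(\tau(h))$.

On $(a,\infty)$ the derivative $g'$ cannot change sign. So $g$ is monotone there and, being square integrable, tends to zero. Thus
\begin{equation}\label{eq:gprime}
|g'(x)|\le\int_{x-1}^\infty|g'|=|g(x-1)|,\qquad x>a+1.
\end{equation}
In particular, $g'$ is square integrable away from zero. For fixed $\varepsilon>0$ and $h<\varepsilon/2$, the Cauchy--Schwarz inequality gives $\int_\varepsilon^\infty g_h^2\le h^2\int_{\varepsilon/2}^\infty(g')^2=o(\tau(h)^2)$. We can therefore choose $\delta\ge h$ tending to zero so slowly that
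\begin{equation}\label{eq:delta}
\int_\delta^\infty g_h^2=o(\tau(h)^2).
\end{equation}
For $v\ge h$ and $s<-a-1$, monotonicity and \eqref{eq:gprime} give $|g_h(v-s)|\le h|g'(-s)|\le h|g(-1-s)|$. Splitting the next integral at $-a-1$, we obtain, for $h\le v\le T$ and $c\ge0$,
\begin{equation}\label{eq:bracket}
\int_{-\infty}^{v-c}g_h(v-s)^2\sigma_s^2\,ds\le\Lambda\Big(h^2+\int_c^\infty g_h^2\Big),
\end{equation}
where $\Lambda=\sup_{-a-1\le s\le T}\sigma_s^2+\int_{-\infty}^{-1}g(-1-s)^2\sigma_s^2\,ds$ is finite by \eqref{eq:exists}.

Taking $c=0$ shows that $\langle\xi_i\rangle\le2\Lambda$ for all $i$ when $n$ is large. By \eqref{eq:BDG}, $\E[|\xi_i|^q\one_{\{\Lambda\le m\}}]\le C_q(2m)^{q/2}$ for every $m$, which gives (M) for every $q$.

For (L), take $\eta_n=\tau(h)^{-1}\int_{v-\delta}^vg_h(v-s)\,dW_s$. It is independent of $\F_{v-\delta}$ and centred Gaussian, with variance tending to one by \eqref{eq:delta}. By \eqref{eq:bracket} with $c=\delta$,
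\[
\langle\xi_i-\sigma_{v-\delta}\eta_n\rangle\le\sup_{v-\delta\le s<v}|\sigma_s-\sigma_{v-\delta}|^2+\Lambda\cdot o(1).
\]
This tends to zero because $v\le t$ and $\sigma$ has a left limit at $t$.
\end{proof}

For the jump component, write
\[
Y_t=D_t+\int_0^t\sigma_{2s-}\,dL_s,
\]
where $D_t=\int_0^tb_{2s}\,ds$ and $L$ is the L\'evy process given by \eqref{eq:Y} with $b_2\equiv0$ and $\sigma_2\equiv1$. We use an exponent $\gamma$, chosen in one of two ways.
\begin{enumerate}
\item[(I)] Assumptions \ref{a:regularity}--\ref{a:drift} hold and $\gamma=\beta$. If $\beta<1$, Assumption \ref{a:drift} lets us take instead $D=0$ and $L_t=\int_0^t\int x\,\mu(ds,dx)$, and we do so.
\item[(II)] These assumptions are not imposed, and either $\gamma=2$ or $\max(\beta,1)<\gamma<2$.
\end{enumerate}
In both cases $D=0$ unless $\gamma>1$.

\begin{lemma}\label{lem:jumps}
In cases (I) and (II), the following hold.
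\begin{enumerate}
\item[(i)] There is $C$ such that, for every interval $J=(s,s+h]\subset(0,T]$, every adapted left-continuous process $K$ with right limits, $m>0$ and $0<u\le1$,
\[
\PP\Big(\Big|\int_JK\,dL\Big|>mu,\ \sup_J|K|\le m\Big)\le Chu^{-\gamma}.
\]
\item[(ii)] $V_j(Y,q)$ is $O_\PP(\Delta^{q/\gamma-1})$ for $q<\gamma$, and $O_\PP(1)$ for $q>\gamma$.
\item[(iii)] If $Y$ jumps in $(0,T]$, then $\liminf_n\max_i|Y_{i\Delta}-Y_{i\Delta-h}|>0$, and $Q(Y,p)\to2$ on $(\gamma,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The L\'evy--It\^o decomposition at level $u$ reads
\[
L_t=d_ut+\int_0^t\!\int_{|x|\le u}x\,\tilde\mu(ds,dx)+\int_0^t\!\int_{|x|>u}x\,\mu(ds,dx),
\]
where $|d_u-d_1|\le\int_{u<|x|\le1}|x|\nu(x)\,dx$. We claim that
\[
\pi(u):=\frac{|d_u|}u+\int\Big(1\wedge\frac{x^2}{u^2}\Big)\nu(x)\,dx\le Cu^{-\gamma}.
\]
In case (I), integrate the bound $\nu(x)\le C|x|^{-1-\beta}$, valid near zero. For the first term, use the bound on $d_u-d_1$ if $\beta>1$, $d_u=0$ if $\beta=1$, and $d_u=\int_{|x|\le u}x\nu(x)\,dx$ if $\beta<1$. In case (II), $\int_{|x|\le1}|x|^\gamma\nu(x)\,dx$ is finite, and both $1\wedge(x/u)^2$ and $|x/u|\one_{\{|x|>u\}}$ are at most $|x/u|^\gamma$. This proves the claim.

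Truncating $K$ at $\pm m$ does not change the integral on the event in question, so after rescaling we may assume $|K|\le m=1$. If $h|d_u|>u/2$, then $2h\pi(u)>1$ and the bound is trivial. Otherwise, the event requires either a jump of $L$ of size exceeding $u$ in $J$, or a contribution exceeding $u/2$ from the compensated jumps. By Chebyshev's inequality, its probability is at most
\[
h\int_{|x|>u}\nu(x)\,dx+\frac{4h}{u^2}\int_{|x|\le u}x^2\nu(x)\,dx\le4h\pi(u).
\]

(ii) Let $z_i$ be the lag-$j$ increments of $m^{-1}\int\sigma_{2-}\,dL$, and let $E_m=\{\sup_{[0,T]}|\sigma_2|\le m\}$. For $q\ne\gamma$, (i) gives
\[
\E\big[(|z_i|^q\wedge1)\one_{E_m}\big]\le\int_0^1qu^{q-1}\big(1\wedge Chu^{-\gamma}\big)\,du\le Ch^{\min(q/\gamma,1)}.
\]
There are at most $T/\Delta$ terms, $\sup_{n,i}|z_i|$ is finite because the paths are bounded, and $\PP(E_m)\to1$ as $m\to\infty$. This proves (ii) for $Y-D$. If $\gamma>1$, the drift obeys the same bounds: $V_j(D,q)\le(2\int_0^T|b_{2s}|\,ds)^q$ for $q\ge\gamma$, and $V_j(D,q)\le N^{1-q/\gamma}V_j(D,\gamma)^{q/\gamma}$ for $q<\gamma$ by H\"older's inequality.

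(iii) Almost surely $Y$ does not jump at $T$. It therefore has a jump in $(0,T)$, and the increments that straddle this jump converge to it. This is the first assertion.

Let $y_i=Y_{i\Delta}-Y_{(i-1)\Delta}$. Then $y_1,y_N\to0$, and also $\max_i(|y_{i-1}|\wedge|y_i|)\to0$. To see the latter, pass to a subsequence along which the three grid points attaining the maximum converge to some $s$. Two adjacent ones lie both in $[0,s)$ or both in $[s,T]$, and the increment between them tends to zero since $Y$ is c\`adl\`ag. By (ii), Lemma \ref{lem:add}(b) applies with $x_i=y_{i-1}$, $2\le i\le N$, and any $r>\gamma$. It gives
\[
V_2(Y,p)\sim2V_1(Y,p)-|y_1|^p-|y_N|^p\sim2V_1(Y,p)\quad\text{on }(\gamma,\infty).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:Y}
Under Assumptions \ref{a:regularity}--\ref{a:drift}, \eqref{eq:lln} holds for $Y$ on $(0,\beta)$, with $\tau(h)=h^{1/\beta}$, $\sigma=\sigma_2$ and a non-degenerate $\beta$-stable $U$. Moreover, $Q(Y,p)\to2^{\min(p/\beta,1)}$ on $(0,\beta)\cup(\beta,\infty)$.
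\end{corollary}

\begin{proof}
We are in case (I). Lemma \ref{lem:jumps}(iii) covers $p>\beta$, and Lemma \ref{lem:jumps}(ii) gives (M) for every $q<\beta$. It remains to check (L).

Take any $\delta\ge h$ tending to zero, and let $\eta_n=h^{-1/\beta}(L_v-L_{v-h})$, which is independent of $\F_{v-\delta}$. With $J=(v-h,v]$ and $K_s=\sigma_{s-}-\sigma_{v-\delta}$ on $J$,
\[
\xi_i-\sigma_{v-\delta}\eta_n=h^{-1/\beta}(D_v-D_{v-h})+h^{-1/\beta}\int_JK\,dL.
\]
The first term is zero if $\beta\le1$, and pathwise $O(h^{1-1/\beta})$ if $\beta>1$. For the second, $\sup_J|K|\to0$ because $\sigma$ has a left limit at $t$. Lemma \ref{lem:jumps}(i) with $u=\varepsilon h^{1/\beta}/m$ then gives
\[
\limsup_n\PP\Big(\Big|\int_JK\,dL\Big|>\varepsilon h^{1/\beta}\Big)\le C(m/\varepsilon)^\beta
\]
for all $\varepsilon,m>0$. Letting $m\downarrow0$ shows that the second term tends to zero in probability.

To find the limit of $\eta_n$, let $\psi(z)$ be $e^{\mathrm{i}z}-1$, $\cos z-1$ or $e^{\mathrm{i}z}-1-\mathrm{i}z$, according as $\beta<1$, $\beta=1$ or $\beta>1$. Choose $c>0$ such that $\kappa(x)=x$ and $\nu(x)\le C|x|^{-1-\beta}$ for $|x|\le c$. The L\'evy--Khintchine formula and the substitution $x=h^{1/\beta}z$ give
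\[
\E e^{\mathrm{i}\lambda\eta_n}=\exp\Big(\int_{|z|\le ch^{-1/\beta}}\psi(\lambda z)\,h^{1+1/\beta}\nu(h^{1/\beta}z)\,dz+o(1)\Big),
\]
since the region $|x|>c$ contributes $O(h)$ if $\beta\le1$ and $O(h^{1-1/\beta})$ if $\beta>1$. The rescaled density is at most $C|z|^{-1-\beta}$ and converges to $\nu_1(z)$. By dominated convergence, the exponent tends to $\int\psi(\lambda z)\nu_1(z)\,dz$. This is the exponent of a non-degenerate $\beta$-stable law, which has finite moments of every order $q<\beta$.
\end{proof}

The combined model now needs no further probabilistic estimate.

\begin{corollary}\label{cor:Z}
Under Assumptions \ref{a:kernel} and \ref{a:variogram}, if $\beta H<1$, then $Q(Z,p)\to2^{\min(pH,1)}$ on $(0,\infty)$.
\end{corollary}

\begin{proof}
Since $\max(\beta,1)<1/H$, we can choose $\gamma<1/H$ as in case (II). Let $r\in(\gamma,1/H)$, so that $V_j(Y,r)=O_\PP(1)$. Let $x_i$ and $y_i$ be the lag-$j$ increments of $X$ and $Y$, and let $\tau=\sqrt R$. By Assumption \ref{a:variogram}, $\Delta\tau(h)^{-p}$ tends to zero on $(0,1/H)$ and to infinity on $(1/H,\infty)$.

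By H\"older's inequality,
\[
\Delta\tau(h)^{-p}V_j(Y,p)\le T^{1-p/r}\big(\Delta\tau(h)^{-r}V_j(Y,r)\big)^{p/r}\to0\quad\text{on }(0,r).
\]
As $r$ may be arbitrarily close to $1/H$, Corollary \ref{cor:X} yields
\begin{equation}\label{eq:low}
V_j(Y,p)/V_j(X,p)\to0\quad\text{on }(0,1/H).
\end{equation}
The same corollary gives $V_j(X,p)\to0$ on $(1/H,\infty)$, and hence $\max_i|x_i|\pto0$. Since $\liminf_n\max_i|y_i|>0$, it also gives
\begin{equation}\label{eq:high}
V_j(X,p)/V_j(Y,p)\to0\quad\text{on }(1/H,\infty).
\end{equation}
Thus Lemma \ref{lem:add}(a) applies on $(0,1/H)$ and Lemma \ref{lem:add}(b) applies on $(r,\infty)$. These intervals overlap, so $V_j(Z,p)\sim V_j(X,p)+V_j(Y,p)$ on all of $(0,\infty)$.

By \eqref{eq:low}, $Q(Z,p)\sim Q(X,p)\to2^{pH}$ on $(0,1/H)$. By \eqref{eq:high} and Lemma \ref{lem:jumps}(iii), $Q(Z,p)\sim Q(Y,p)\to2$ on $(1/H,\infty)$. To cover the kink, write
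\[
Q(Z,p)\sim w\,Q(X,p)+(1-w)\,Q(Y,p),\qquad w=\frac{V_1(X,p)}{V_1(X,p)+V_1(Y,p)}\in[0,1].
\]
For $|p-1/H|\le\varepsilon<1/H-r$, the ratios $Q(X,p)$ and $Q(Y,p)$ converge uniformly to $2^{pH}$ and $2$. Both limits lie in $[2^{1-\varepsilon},2^{1+\varepsilon}]$, so
\[
\sup_{|p-1/H|\le\varepsilon}\big|Q(Z,p)-2^{\min(pH,1)}\big|\le2^{1+\varepsilon}-2^{1-\varepsilon}+o_\PP(1).
\]
Since $\varepsilon$ can be taken arbitrarily small, the result follows.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The last result is not used in that proof. It describes the remaining case $\beta H\ge1$, in which the continuous component is not rough.

\begin{proposition}\label{prop:smooth}
Under Assumptions \ref{a:kernel}--\ref{a:drift}, if $\beta H\ge1$, then $\hat H(Z,p,\Delta_n)_T\to\min(1/\beta,1/p)$ on $(0,\beta)\cup(\beta,\infty)$.
\end{proposition}

\begin{proof}
The argument for \eqref{eq:high} gives $V_j(X,p)/V_j(Y,p)\to0$ on $(\beta,\infty)$. If $\beta H>1$, the same holds on $(0,\beta)$ by Corollaries \ref{cor:X} and \ref{cor:Y}, because $\sqrt{R(h)}=o(h^{1/\beta})$. On these sets, Lemma \ref{lem:add}(a) with the roles exchanged gives $Q(Z,p)\sim Q(Y,p)$.

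There remains $\beta H=1$ and $p<\beta$. Let $\tau(h)=\sqrt{R(h)}+h^H$, for which $\theta=H$. It suffices to argue along subsequences on which $\sqrt{R(\Delta)}/\tau(\Delta)$ has a limit $c\in[0,1]$. By regular variation, the limit is the same with $2\Delta$ in place of $\Delta$. The proof of Proposition \ref{prop:lln} is unchanged if $\sigma$, $\eta_n$ and $U$ take values in $\R^2$ and products are inner products. The limit in \eqref{eq:lln} is then $\int_0^T\int|\sigma_t\cdot u|^p\,\PP(U\in du)\,dt$.

Conditions (M) and (L) were checked for $X$ and $Y$ above, and the $\delta$ of \eqref{eq:delta} serves for both. The pair $(W,L)$ has deterministic characteristics, with the Gaussian part and the jumps in separate coordinates. It is therefore a L\'evy process relative to $(\F_t)$ with independent components \citep[Theorem II.4.15]{JS2003}. So (M) and (L) hold for $Z$, for every $q<\beta$, with $\sigma=(\sigma_1,\sigma_2)$ and $U=(cU_1,(1-c)U_2)$. Here $U_1$ and $U_2$ are independent and have the normal and stable laws of the two corollaries. The limit is positive and does not depend on $j$, so $Q(Z,p)\to2^{pH}=2^{p/\beta}$ on $(0,\beta)$.
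\end{proof}

\end{document}
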